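\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\Pe}{{\rm P_e}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\Rc}{R_{\rm cr}}
\newcommand{\bx}{{\bm x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Reliability of list decoding for pure-state channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the rate is measured by the ratio of the code size to the list size, even an exponentially large list leaves the capacity of a classical-quantum channel unchanged. We ask what such a list does to the error exponent. For classical channels it attains the sphere-packing exponent. We show that pure-state channels with a finite input alphabet behave differently. For all of them, lists of size two give the same reliability function as lists of any larger size. If the states are linearly independent, this function is strictly below the sphere-packing exponent at every rate between the divergence rate of that exponent and the critical rate. If in addition this range is nonempty, as it is for phase-shift keyed coherent states, then on an interval below the critical rate the function equals the ordinary random coding exponent, so that no list gives any gain. We also derive a lower bound for lists of size two. For two nonorthogonal states it is exact in the limit where the rate decreases to the divergence rate.
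\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{list} decoder, in the sense of Elias \cite{Elias} and Wozencraft \cite{Wo}, names $L$ of the $N$ possible messages and errs when the true one is missing. Hayashi \cite{Hay} measured the rate of a code of length $n$ by $\frac1n\log(N/L)$. He proved that the capacity of a classical or classical-quantum channel is then the same for every sequence of list sizes, exponential ones included. His direct part repeats each word of an ordinary code $L$ times, which leaves the error probability as it was. It is natural to ask whether a better use of the same list makes the error probability decrease faster.

The classical answer is well known. The sphere-packing bound of Shannon, Gallager \& Berlekamp \cite{SGB} holds for list codes with this definition of the rate, and large lists attain it at all rates above the rate $R_\infty$ where it diverges (see Merhav \cite{Mer}). Thus large lists remove the gap between the random coding and sphere-packing exponents below the critical rate.

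In the quantum case, the random coding exponent was obtained by Burnashev \& Holevo \cite{BH} for pure states, and by Renes \cite{Ren} and Li \& Yang \cite{LY} in general. The sphere-packing bound is due to Dalai \cite{Dal}. It is attained with activated non-signaling assistance \cite{OTB}. The work closest to ours is that of Dalai, Girardi \& Lami \cite{DGL} on zero-error list decoding of pure-state channels. They showed that lists of size two achieve the zero-error list capacity when the absolute overlaps form a positive semidefinite matrix. They also showed that this capacity is smaller than $R_\infty$ for the trine channel, although it equals $R_\infty$ for every binary channel. These results do not address positive error probabilities.

In this paper, we treat the error exponent of list codes for pure-state channels. First, every list code can be turned into a code with list size two, at the cost of constant factors in $N/L$ and in the error probability. Second, for linearly independent states, we prove a converse that is strictly stronger than the sphere-packing bound at every rate between $R_\infty$ and the critical rate, whatever the list size. When this range is nonempty, our converse meets the random coding bound on an interval below the critical rate. This is our main result: on that interval an exponentially large list is worth no more than a single guess. For the binary symmetric channel with sufficiently large noise, Barg \& McGregor \cite{BM} proved that random coding is optimal on an interval below the critical rate. Their result concerns ordinary decoding, however, and it fails as soon as two guesses are allowed. Third, we give a lower bound which shows that a second guess can help at lower rates.

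The converse in \cite{Hay} uses the decoder through the fact that the tests for the individual messages sum to $L$ times the identity. We need in addition that these tests come from one measurement. Following \cite{DGL}, we express this as a bound on the entries of a Gram matrix. The new step is a filter, acting entrywise on that matrix, which suppresses the correctly decoded part and retains the part responsible for the sphere-packing bound.

\section{Main results}
Let $\cX$ be an alphabet of $d\ge2$ letters. A pure-state channel $W$ assigns to $x\in\cX$ the state $W_x=|\psi_x\ra\la\psi_x|$, where the unit vectors $\psi_x$ span a space $\cH$. For a word $\bx\in\cX^n$ we put $\psi_\bx\defeq\psi_{x_1}\otimes\cdots\otimes\psi_{x_n}$. Logarithms are natural, $\|X\|$ is the operator norm, and $\|X\|_q\defeq(\Tr|X|^q)^{1/q}$.

An $L$-list code $\Phi$ of size $|\Phi|=N$ consists of words $\bx_1,\ldots,\bx_N$, not necessarily distinct, and a POVM $\{\Lambda_T\}$ indexed by the sets $T\subset\{1,\ldots,N\}$ with $|T|\le L$. Writing $\psi_i$ for $\psi_{\bx_i}$, its average error probability is
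\begin{align*}
\Pe[\Phi]\defeq\frac1N\sum_{i=1}^N\sum_{T\not\ni i}\la\psi_i|\Lambda_T|\psi_i\ra .
\end{align*}
For $R>0$, the reliability function of $\{L_n\}$-list decoding is
\begin{align*}
E(R|\{L_n\})\defeq\sup\ \varliminf\frac{-1}{n}\log\Pe[\Phi^{(n)}],
\end{align*}
where the supremum is over sequences of $L_n$-list codes $\Phi^{(n)}$ of length $n$ with $\varliminf\frac1n\log(|\Phi^{(n)}|/L_n)\ge R$. For a constant list size we write $E(R|L)$.

With $W_P\defeq\sum_xP(x)W_x$, we define
\begin{align*}
\mu(s)&\defeq\max_P\,(-\log\Tr W_P^{1+s}),\\
\Er(R)&\defeq\max_{0\le s\le1}(\mu(s)-sR),\\
\Esp(R)&\defeq\sup_{s\ge0}(\mu(s)-sR),\\
R_\infty&\defeq\max_P\,(-\log\|W_P\|).
\end{align*}
The random coding bound \cite{BH} states that $E(R|1)\ge\Er(R)$. Since $\|\rho\|^{1+s}\le\Tr\rho^{1+s}\le\|\rho\|^s$ for any state $\rho$, we have
\begin{align}
sR_\infty\le\mu(s)\le(1+s)R_\infty .\label{mu}
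\end{align}
Hence $\Esp$ is infinite below $R_\infty$, and finite and continuous above it. The critical rate is
\begin{align*}
\Rc\defeq\inf\{R>R_\infty\mid\Esp(R)=\Er(R)\}.
\end{align*}
As $R$ grows, the terms with $s>1$ decrease faster than $\Er$. Thus $\Esp(R)=\Er(R)$ for all $R>\Rc$.

\begin{thm}\label{t1}
Let $W$ be any pure-state channel. If there is an $L$-list code of size $N\ge16L$ with error probability $\Pe<1/24$, then there is a $2$-list code of the same length and of size $\lfloor N/(16L)\rfloor$ with error probability at most $4\Pe$. For every $R>0$ and every $\{L_n\}$,
\begin{align}
E(R|1)\le E(R|\{L_n\})\le E(R|2),\label{order}
\end{align}
and the second inequality is an equality if $L_n\ge2$ for all $n$.
\end{thm}

\begin{thm}\label{t2}
Assume that the vectors $\psi_x$ are linearly independent. For every $R_0>R_\infty$ there is $\delta>0$ such that
\begin{align}
E(R|\{L_n\})\le\max_{s\ge0}\bigl(\mu(s)-sR-\delta(s-1)_+\bigr)\label{main}
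\end{align}
for all $R>R_0$ and all $\{L_n\}$, where $t_+=\max\{t,0\}$. In particular, the following hold.

(i) If $R_\infty<R<\Rc$, then $E(R|\{L_n\})<\Esp(R)$.

(ii) If $R_\infty<\Rc$, then there is $R_*<\Rc$ such that
\begin{align*}
E(R|\{L_n\})=\Er(R)
\end{align*}
for all $R>R_*$ and all $\{L_n\}$.
\end{thm}

\begin{thm}\label{t3}
For any pure-state channel and any $R>0$,
\begin{align}
E(R|2)\ge\sup_{s\ge1}(\nu(s)-sR),\label{direct}
\end{align}
where
\begin{align*}
\nu(s)\defeq\max_P\Bigl(-s\log\sum_{x,x'}P(x)P(x')|\la\psi_x|\psi_{x'}\ra|^{1+1/s}\Bigr).
\end{align*}
If $\cX=\{0,1\}$ and $c=|\la\psi_0|\psi_1\ra|\in(0,1)$, then both sides of (\ref{direct}) converge, as $R$ decreases to $R_\infty=\log\frac2{1+c}$, to
\begin{align}
\frac{c}{1+c}\log\frac1c .\label{end}
\end{align}
\end{thm}

Two of these assertions follow from the repetition argument of \cite{Hay}. Repeating each word of an ordinary code $L_n$ times gives the first inequality in (\ref{order}). For $L_n\ge2$, repeating each word of a $2$-list code $\lfloor L_n/2\rfloor$ times gives $E(R|\{L_n\})\ge E(R|2)$. In particular, $E(R|\{L_n\})\ge\Er(R)$ always holds, so Theorem \ref{t2} needs only a converse.

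\begin{rem}
For linearly independent states, the condition $R_\infty<\Rc$ holds in the following two cases.

Suppose that a group of unitaries permutes the $W_x$ transitively and that they are not mutually orthogonal. This covers two nonorthogonal states, and phase-shift keyed coherent states. By convexity, the uniform $P$ is optimal for every $s$. The eigenvalues of $W_P$ are not all equal, so $\mu$ is strictly concave and $\Rc=\mu'(1)>R_\infty$.

Suppose instead that all overlaps are real and positive. By the Perron--Frobenius theorem, the largest eigenvalue of every $W_P$ is simple. Hence $\mu(s)-sR_\infty\to R_\infty$ as $s\to\infty$. The upper bound in (\ref{mu}) is strict for each $s\le1$, so $\Esp>\Er$ just above $R_\infty$.
\end{rem}

\begin{rem}
The expurgated bound of \cite{BH} has the form (\ref{direct}) with the smaller power $2/s$ in place of $1+1/s$. The difference matters. For two states and $R>R_\infty$, the Hamming bound and the two-state discrimination bound give $E(R|1)\le4h^{-1}(\log(1+c))\log\frac1c$, where $h$ is the binary entropy. Now let $R$ decrease to $R_\infty$, and then let $c\to0$. Ordinary decoding has exponent $O(c)$. Every list size $L_n\ge2$ has exponent $(1+o(1))c\log\frac1c$, while the sphere-packing exponent tends to $\log2$.
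\end{rem}

\section{Proof of Reduction and Direct Part}\label{s3}
We call distinct words $\bx_1,\ldots,\bx_M$ an \emph{$(M,\epsilon)$-family} if some Hilbert space containing $\cH^{\otimes n}$ has vectors $\phi_i$ with
\begin{align}
\|\phi_i\|\le1,\quad\|\psi_i-\phi_i\|^2\le\epsilon,\quad
\sum_{j\ne i}|\la\phi_i|\phi_j\ra|\le\frac12\label{fam}
\end{align}
for all $i$. This property passes to subsets.

\begin{lem}\label{l1}
An $L$-list code of size $N\ge16L$ with $\Pe<1/24$ contains an $(M,4\Pe)$-family with $M=\lfloor N/(16L)\rfloor$ and $\|\phi_i\|^2>1/2$.
\end{lem}
\begin{IEEEproof}
By Naimark's theorem we may assume that the $\Lambda_T$ are mutually orthogonal projections. Put $\phi_i=\sum_{T\ni i}\Lambda_T\psi_i$. The error probability of message $i$ is $\epsilon_i=\|\psi_i-\phi_i\|^2=1-\|\phi_i\|^2$. As in the zero-error argument of \cite{DGL}, the Schwarz inequality gives
\begin{align*}
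\sum_{i,j}|\la\phi_i|\phi_j\ra|\le\sum_T\Bigl(\sum_{i\in T}\|\Lambda_T\psi_i\|\Bigr)^2\le LN .
\end{align*}
Draw $2M$ indices independently and uniformly. For one draw $i$, the sum of $|\la\phi_i|\phi_j\ra|$ over the other draws $j$ has mean at most $2ML/N\le1/8$. It therefore exceeds $1/2$ with probability at most $1/4$. Also, $\epsilon_i>4\Pe$ with probability at most $1/4$. So in some outcome $M$ draws avoid both events, and we keep them. If two of them had the same word, then
\begin{align*}
|\la\phi_i|\phi_j\ra|\ge1-\epsilon_i-\epsilon_j-\sqrt{\epsilon_i\epsilon_j}\ge1-12\Pe>\tfrac12 ,
\end{align*}
which is impossible.
\end{IEEEproof}

The next lemma applies the zero-error decoder of \cite{DGL}, which rests on the factorization in \cite{BCPT}, to perturbed vectors.

\begin{lem}\label{l2}
Let $\phi_1,\ldots,\phi_M$ lie in a space containing $\cH^{\otimes n}$, and assume $\sum_{j\ne i}|\la\phi_i|\phi_j\ra|\le\|\phi_i\|^2$ for all $i$. Then some $2$-list decoder has error probability at most $\|\psi_i-\phi_i\|^2$ on each message $i$.
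\end{lem}
\begin{IEEEproof}
The Gram matrix $S$ of the $\phi_i$ is the sum of a nonnegative diagonal matrix and the positive semidefinite blocks
$\bigl(\begin{smallmatrix}|S_{ij}|&S_{ij}\\S_{ji}&|S_{ij}|\end{smallmatrix}\bigr)$, $i<j$. Thus $S=V^*V$, where each row of $V$ has at most two nonzero entries. Map $\phi_i$ isometrically to the $i$th column of $V$, measure the row index, and output the support of that row. On the orthogonal complement of the $\phi_i$, output the empty list. The effect $X_i\le I$ of the event that $i$ is not listed satisfies $X_i\phi_i=0$. Hence $\la\psi_i|X_i|\psi_i\ra=\la\psi_i-\phi_i|X_i|\psi_i-\phi_i\ra\le\|\psi_i-\phi_i\|^2$.
\end{IEEEproof}

The two lemmas give the first assertion of Theorem \ref{t1}. A sequence of codes with positive exponent eventually has $\Pe<1/24$, so $E(R|\{L_n\})\le E(R|2)$. This proves Theorem \ref{t1}.

Next, we prove (\ref{direct}). Fix $s\ge1$ and $P$, and let $Z$ be the double sum in the definition of $\nu(s)$. Draw $2M$ words independently from $P^n$. By Markov's inequality, some outcome contains $M$ words whose Gram matrix $G_{ij}=\la\psi_i|\psi_j\ra$ satisfies
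\begin{align*}
\sum_{j\ne i}|G_{ij}|^{1+1/s}\le4MZ^n\quad\text{for all }i .
\end{align*}
Put $\tau=(8MZ^n)^s$. Let $S$ be obtained from $G$ by setting to zero the off-diagonal entries of modulus at most $\tau$. Then
\begin{align*}
\sum_{j\ne i}|S_{ij}|&\le4MZ^n\tau^{-1/s}=\frac12,\\
\sum_j|G_{ij}-S_{ij}|^2&\le4MZ^n\tau^{1-1/s}=\frac\tau2 .
\end{align*}
In particular $S\ge I/2$. We have $(\sqrt a-\sqrt b)^2\le2(a-b)^2$ for $a\ge0$ and $b\ge1/2$. Expanding in the eigenbases of $G$ and $S$, we get
\begin{align*}
\|G^{1/2}-S^{1/2}\|_2^2\le2\|G-S\|_2^2\le M\tau .
\end{align*}
Identify $\psi_i$ isometrically with the $i$th column of $G^{1/2}$, and let $\phi_i$ be the $i$th column of $S^{1/2}$. Lemma \ref{l2} gives average error probability at most $\tau$. The choice $M=\lceil e^{nR}\rceil$ yields (\ref{direct}).

For the converses, we record the structure of the Gram matrix $G$ of an $(M,\epsilon)$-family. Let $X$ and $Y$ have columns $\phi_i$ and $\psi_i-\phi_i$, respectively. Then
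\begin{align}
G=S+A+F,\label{dec}
\end{align}
where $S=X^*X$, $A=X^*Y+Y^*X$ and $F=Y^*Y$. By (\ref{fam}),
\begin{align}
\begin{aligned}
&\|S\|\le\max_i\sum_j|S_{ij}|\le\tfrac32,\qquad \|A\|_2^2\le6M\epsilon,\\
&\|F\|_1\le M\epsilon,\qquad|F_{ij}|\le\epsilon .
\end{aligned}\label{norms}
\end{align}
Here we used $\|A\|_2\le2\|X\|\|Y\|_2$.

\section{Proof of Converse Part}\label{s4}
This section proves Theorem \ref{t2}. We first derive it from the inequality (\ref{key}) below, whose proof occupies the three subsections. All constants, all $o(n)$ terms, and the meaning of ``large $n$'' depend only on $W$ and $R_0$.

By (\ref{mu}), we can fix $s_0\ge1$ with $\mu(s_0)<s_0R_0$. If the states in the support of $P$ are mutually orthogonal, then its entropy satisfies $H(P)\le\log|{\rm supp}\,P|\le R_\infty$. By compactness, there is therefore $\eta\in(0,1/2)$ such that $H(P)\ge R_0$ implies
\begin{align}
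\sum_{x\ne x'}P(x)P(x')|\la\psi_x|\psi_{x'}\ra|^2\ge2\eta .\label{eta}
\end{align}
Given such a $P$, we discard the letters outside its support and replace $\cH$ by the span of the remaining vectors.

For $0\le s\le s_0$, consider the function
\begin{align*}
(1+s)\sum_xP(x)\log b_x-\Tr B^{1+s},\qquad B\defeq\sum_xb_xW_x ,
\end{align*}
of positive numbers $b_x$. It is strictly concave and tends to $-\infty$ at the boundary and at infinity. From now on $(b_x)$ denotes its unique maximizer. The operator $B$ is invertible, and stationarity reads
\begin{align*}
a_xb_x=P(x),\qquad a_x\defeq\la\psi_x|B^s|\psi_x\ra .
\end{align*}
Thus the unit vectors $v_x\defeq B^{s/2}\psi_x/\sqrt{a_x}$ satisfy
\begin{align}
\sum_xP(x)|v_x\ra\la v_x|=B^{1+s},\qquad\Tr B^{1+s}=1 .\label{fix}
\end{align}
The state $B^{1+s}$ is the Augustin mean, the auxiliary state of the constant composition sphere-packing bound \cite{DW}. From (\ref{fix}) we get $B\le I$, $a_x\le1$ and $P(x)\le b_x\le1$. The maximizer is unique and stays in a compact set, so it is continuous in $s$. We define
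\begin{align*}
\alpha&\defeq-\sum_xP(x)\log a_x,&\ell&\defeq-\Tr B^{1+s}\log B,\\
r(s)&\defeq\alpha+\ell,&\kappa(s)&\defeq\alpha-s\ell .
\end{align*}
Then $\kappa(0)=0$ and
\begin{align}
0\le\kappa(s)\le\mu(s)-sr(s).\label{kappa}
\end{align}
The first inequality follows by averaging $-\log a_x=\log\la v_x|B^{-s}|v_x\ra\ge-s\la v_x|\log B|v_x\ra$ over $P$. For the second, concavity of the logarithm gives $\alpha\le\log\Tr B$, so that
\begin{align*}
\kappa(s)+sr(s)=(1+s)\alpha\le-\log\Tr\Bigl(\frac{B}{\Tr B}\Bigr)^{1+s}\le\mu(s).
\end{align*}

We will find a constant $\delta>0$ with the following property. Let $(s,\Delta)$ be any point of the path
\begin{align}
([0,1]\times\{0\})\cup(\{1\}\times[0,\delta])\cup([1,s_0]\times\{\delta\}).\label{path}
\end{align}
For large $n$, every $(M,\epsilon)$-family whose words have a common type $P$ with $H(P)\ge R_0$ satisfies
\begin{align}
Mp\le e^{o(n)}\Bigl(De^{-n\Delta}+\sqrt{DM\epsilon}+e^{n\Delta}M\epsilon\Bigr),\label{key}
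\end{align}
where $p\defeq e^{-n\kappa(s)}$ and $D\defeq e^{n(1+s)\ell}=pe^{nr(s)}$.

Assume this, and let $R_0<R'<R$. The right-hand side of (\ref{main}) is nonnegative, so we need only consider sequences of codes of rate at least $R$ with positive exponent. Apply Lemma \ref{l1} and keep the words of the most frequent type $P$. For some $R''>R'$, this eventually gives an $(M,\epsilon)$-family with $M\ge e^{nR''}$ and $\epsilon=4\Pe$. Its words are distinct, so $H(P)\ge R_0$.

If $r(0)\le R'$, take $(s,\Delta)=(0,0)$. Otherwise, note that $r(s_0)\le\mu(s_0)/s_0<R'$ by (\ref{kappa}), and take a point of (\ref{path}) with $r(s)-\Delta=R'$. This continuity argument follows \cite{SGB,Dal}. In both cases $De^{-n\Delta}\le pe^{nR'}$, so the first term of (\ref{key}) is negligible compared with $Mp$. Hence
\begin{align*}
\epsilon\ge e^{-o(n)}\min\Bigl\{\frac{Mp^2}{D},\,pe^{-n\Delta}\Bigr\}=e^{-n(\kappa(s)+\Delta)-o(n)} .
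\end{align*}
In the first case $\kappa(s)+\Delta=0$. In the second, (\ref{kappa}) gives
\begin{align*}
\kappa(s)+\Delta&\le\mu(s)-s(R'+\Delta)+\Delta\\
&=\mu(s)-sR'-\delta(s-1)_+ .
\end{align*}
Since $s\le s_0$, letting $R'\to R$ proves (\ref{main}).

The maximum in (\ref{main}) is attained, by (\ref{mu}). If it is attained at $s\le1$, it equals $\Er(R)$. Otherwise it is at most $\Esp(R)-\delta(s-1)$. Taking $R_0\in(R_\infty,R)$, we obtain (i).

For (ii), take $R_0\in(R_\infty,\Rc)$ and put
\begin{align*}
J(R)\defeq\max_{s\ge1}\bigl(\mu(s)-sR-\delta(s-1)\bigr).
\end{align*}
We have $J\le\Esp=\Er$ on $[\Rc,\infty)$. It remains to show that $J\le\Er$ on an interval to the left of $\Rc$. If $\mu(1)-\Rc<\Esp(\Rc)$, then $J(\Rc)<\Er(\Rc)$, and continuity suffices. Otherwise, for $\Rc-\delta\le R\le\Rc$ and $s\ge1$,
\begin{align*}
\mu(s)-sR-\delta(s-1)&\le\mu(s)-s\Rc+(\Rc-R)\\
&\le\mu(1)-R\le\Er(R).
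\end{align*}
This proves (ii).

\subsection{Proof of (\ref{key}): Test Vectors}
Let $\gamma\in(0,1]$ be the smallest eigenvalue of the Gram matrix of all the original $d$ vectors. Let $\{\psi^x\}$ be the basis of $\cH$ dual to $\{\psi_x\}$, and put $Q\defeq\gamma\sum_x|\psi^x\ra\la\psi^x|$. Then
\begin{align}
0\le Q\le I,\qquad\la\psi_x|Q|\psi_{x'}\ra=\gamma\,1[x=x'].\label{Q}
\end{align}
This is the effect of a conclusive outcome in unambiguous discrimination \cite{Che}. The POVM $\{Q_m\}$ counting such outcomes is defined by
\begin{align*}
\sum_{m=0}^nz^mQ_m=(I+(z-1)Q)^{\otimes n}.
\end{align*}
We write $v_\bx=v_{x_1}\otimes\cdots\otimes v_{x_n}$ and $\xi_n\defeq\eta(n+1)^{-d-1}$.

\begin{lem}\label{l3}
There are an operator $Q_*$, an eigenprojection $\Pi$ of $B^{\otimes n}$ of rank at most $e^{o(n)}D$, and numbers $\sigma\ge\xi_n$ and $\zeta$ with $|\zeta|^2\ge e^{-o(n)}p$, such that for every $\bx$ of type $P$ the vector $u_\bx\defeq\Pi v_\bx/\sigma$ has norm one and
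\begin{align*}
\la u_\bx|Q_*|\psi_\bx\ra=\zeta .
\end{align*}
If $\Delta=0$, then $Q_*=I$. If $\Delta>0$, then $Q_*=Q_{m_*}$ for some $m_*\le(1-\eta)\gamma n$.
\end{lem}
\begin{IEEEproof}
The operators $Q_m$ and $\Pi$ are permutation invariant, so we may fix one word $\bx$. We first choose $Q_*$ so that $y\defeq e^{n\alpha/2}(B^{s/2})^{\otimes n}Q_*\psi_\bx$ satisfies
\begin{align}
\|y\|\le1,\qquad\la v_\bx|y\ra\ge\frac{\eta}{n+1}.\label{y}
\end{align}
For $\Delta=0$ this is clear, since $y=v_\bx$.

Let $\Delta>0$, so that $s\ge1$. Since $B\psi^x=b_x\psi_x$, we have $Q\psi_x=T_x\psi_x$ with $T_x\defeq\gamma b_xB^{-1}$. The function $t\mapsto\la\psi_x|B^t|\psi_x\ra$ is log-convex. Hence
\begin{align*}
q_x(t)\defeq\gamma b_x\frac{\la\psi_x|B^{t-1}|\psi_x\ra}{\la\psi_x|B^t|\psi_x\ra}
\end{align*}
is nonincreasing in $t$, and $q_x(0)=\gamma$ by (\ref{Q}). Therefore
\begin{align*}
\la v_x|T_x|v_x\ra&=q_x(s)\le q_x(1)\le1,\\
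\la v_x|T_x^2|v_x\ra&=q_x(s)q_x(s-1)\le q_x(s).
\end{align*}
For $|z|=1$, it follows that
\begin{align*}
\|(I+(z-1)T_x)v_x\|^2=1-|z-1|^2\la v_x|T_x-T_x^2|v_x\ra\le1 .
\end{align*}
The vector $y_m\defeq e^{n\alpha/2}(B^{s/2})^{\otimes n}Q_m\psi_\bx$ is the coefficient of $z^m$ in $\bigotimes_l(I+(z-1)T_{x_l})v_{x_l}$. Integration over the unit circle gives $\|y_m\|\le1$. Moreover, $m\mapsto\la v_\bx|y_m\ra$ is the distribution of a sum of independent Bernoulli variables with means $q_{x_l}(s)$. We have
\begin{align*}
\la\psi_x|B|\psi_x\ra=b_x+\sum_{x'\ne x}b_{x'}|\la\psi_x|\psi_{x'}\ra|^2\le1
\end{align*}
and $b_{x'}\ge P(x')$. Thus
\begin{align*}
q_x(1)\le\gamma\Bigl(1-\sum_{x'\ne x}P(x')|\la\psi_x|\psi_{x'}\ra|^2\Bigr).
\end{align*}
By (\ref{eta}), the sum has mean at most $(1-2\eta)\gamma n$. By Markov's inequality, it is at most $(1-\eta)\gamma n$ with probability at least $\eta$. Some $m_*$ in this range therefore satisfies (\ref{y}).

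The operator $B^{\otimes n}$ has at most $(n+1)^d$ distinct eigenvalues. By (\ref{y}), one of them, $\lambda$, has an eigenprojection $\Pi$ with $|\la\Pi v_\bx|y\ra|\ge\xi_n$. Then $\sigma\defeq\|\Pi v_\bx\|\ge\xi_n$, and
\begin{align*}
|\zeta|^2=e^{-n\alpha}\lambda^{-s}|\la u_\bx|y\ra|^2\ge\xi_n^2e^{-n\alpha}\lambda^{-s}.
\end{align*}
By (\ref{fix}), the rank of $\Pi$ is at most $\lambda^{-(1+s)}$. It remains to show that $\lambda=e^{-n\ell+o(n)}$. For $|t|\le1/2$, the inequality between the geometric and arithmetic means and (\ref{fix}) give
\begin{align*}
\xi_n^2\lambda^t&\le\prod_x\la v_x|B^t|v_x\ra^{nP(x)}\\
&\le(\Tr B^{1+s+t})^n\le e^{n(-t\ell+C_0t^2)} .
\end{align*}
The last step is Taylor's theorem, with $C_0=d\max_{0<b\le1}\sqrt b\,(\log b)^2$. Taking $t=\pm n^{-1/2}$ gives $|\log\lambda+n\ell|=O(\sqrt n\log n)$.
\end{IEEEproof}

We also need the fact that a combination of test vectors with well spread coefficients is short.

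\begin{lem}\label{l4}
For every $\theta>0$ there is $\theta'>0$, depending only on $\theta$, $W$ and $s_0$, with the following property. Let $1\le s\le s_0$, and let numbers $c_\bx$, indexed by the words of type $P$, satisfy $\sum_\bx|c_\bx|\le1$ and $|c_\bx|\le e^{-n\theta}$. Then
\begin{align*}
\Bigl\|\sum_\bx c_\bx u_\bx\Bigr\|\le\sqrt2\,\xi_n^{-1}e^{-n\theta'} .
\end{align*}
\end{lem}
\begin{IEEEproof}
Choose $\omega\in(0,1)$ so small that a Hamming ball of radius $(2d+1)\omega n$ contains at most $e^{n\theta/2}$ words. Call a letter frequent if $P(x)\ge\omega$.

Let $x\ne x'$ be frequent, and put $f=\psi_x/\sqrt{a_x}-z\psi_{x'}/\sqrt{a_{x'}}$ for $z\in\mathbb C$. Then $\|f\|^2\ge\gamma$ and
\begin{align*}
\la f|B|f\ra\ge\omega\la f|W_x+W_{x'}|f\ra\ge\omega\gamma\|f\|^2 .
\end{align*}
Since $s\ge1$, Jensen's inequality gives
\begin{align*}
\|v_x-zv_{x'}\|^2=\la f|B^s|f\ra\ge\gamma(\omega\gamma)^{s_0}\defeq\gamma' .
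\end{align*}
Minimizing over $z$, we get $|\la v_x|v_{x'}\ra|^2\le1-\gamma'$.

Two words of type $P$ at distance greater than $(2d+1)\omega n$ have distinct frequent letters in at least $\omega n$ positions. For such words, $|\la v_\bx|v_{\bx'}\ra|\le e^{-n\omega\gamma'/2}$. Separating these pairs from the others, we obtain
\begin{align*}
\Bigl\|\sum_\bx c_\bx v_\bx\Bigr\|^2\le e^{-n\theta/2}+e^{-n\omega\gamma'/2}.
\end{align*}
Applying $\Pi/\sigma$ proves the lemma with $\theta'=\frac14\min\{\theta,\omega\gamma'\}$.
\end{IEEEproof}

\subsection{Proof of (\ref{key}): Filter}
We fix the constants in the order
\begin{align*}
\beta_0&\defeq\frac{\pi}{2\eta\gamma},&C&\defeq\frac\pi\eta,\\
\omega_0&\defeq\frac{e^{-C/2}}{2\beta_0},&\theta&\defeq\frac12\min\{\gamma\omega_0,\eta^2\gamma^2\}.
\end{align*}
We take $\theta'$ from Lemma \ref{l4} and set
\begin{align*}
\delta\defeq\min\{\theta',C\omega_0^2/2\}.
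\end{align*}
Let $G$ be the Gram matrix of the family, and let $d_{ij}$ be the Hamming distance between $\bx_i$ and $\bx_j$. Let $V$ have columns $Q_*\psi_i$. We denote the entrywise product by $\circ$. Entrywise polynomials of low degree are a familiar tool in rank bounds for matrices close to the identity \cite{Alon}. The following multiplier plays a similar role for the trace norm, and it also keeps $G$ positive.

\begin{lem}\label{l5}
Let $0<\Delta\le\delta$ and let $n$ be large. There is a real symmetric $M\times M$ matrix $K$ such that

(a) $K\circ G\ge V^*V$;

(b) $0\le K_{ij}\le1$ for all $i,j$;

(c) $K_{ij}\le e^{-n\Delta}$ whenever $d_{ij}\le\omega_0n$;

(d) $\|K\circ X\|_1\le e^{n\Delta+C}\|X\|_1$ for every matrix $X$.
\end{lem}
\begin{IEEEproof}
Put $k=\lceil n\Delta/C\rceil$, so that $1\le k\le\omega_0^2n$. Define
\begin{align*}
w(m)\defeq\cos^{2k}\frac{\beta(m-m_*)}{n},\qquad\beta\defeq\frac{\pi}{2(\gamma-m_*/n)}\le\beta_0 .
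\end{align*}
Let $m_{ij}$ be a binomial variable with $n-d_{ij}$ trials and success probability $\gamma$. We set $K_{ij}\defeq\mathbb E\,w(m_{ij})$. Then (b) is clear.

By (\ref{Q}),
\begin{align*}
\la\psi_i|(I+(z-1)Q)^{\otimes n}|\psi_j\ra=G_{ij}(1+\gamma(z-1))^{n-d_{ij}} .
\end{align*}
Comparing coefficients gives $K_{ij}G_{ij}=\la\psi_i|\sum_mw(m)Q_m|\psi_j\ra$. Since $\sum_mw(m)Q_m\ge Q_{m_*}\ge Q_{m_*}^2$, we obtain (a).

The choice of $\beta$ gives $w(m)\le(\beta_0|m/n-\gamma|)^{2k}$. Integrating Hoeffding's tail bound $2e^{-2t^2/n}$, we have
\begin{align*}
\mathbb E|m_{ij}-\mathbb Em_{ij}|^{2k}\le2\,k!\,(n/2)^k\le(kn)^k .
\end{align*}
If $d_{ij}\le\omega_0n$, Minkowski's inequality now gives
\begin{align*}
K_{ij}\le\bigl(\beta_0(\omega_0+\sqrt{k/n})\bigr)^{2k}\le(2\beta_0\omega_0)^{2k}=e^{-Ck},
\end{align*}
which proves (c).

Finally, $w(m)$ is a convex combination of the functions $e^{{\rm i}t(m-m_*)}$ with $|t|\le2k\beta_0/n$. Hence $K$ is a convex combination of matrices with entries
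\begin{align*}
e^{-{\rm i}tm_*}\prod_{l=1}^n\Bigl(1+\gamma(e^{{\rm i}t}-1)\,1[x_{i,l}=x_{j,l}]\Bigr),
\end{align*}
where $x_{i,l}$ is the $l$th letter of $\bx_i$. Entrywise multiplication by $1[x_{i,l}=x_{j,l}]$ is a pinching, so it does not increase the trace norm. Each of these matrices therefore increases it by a factor of at most $(1+\gamma|t|)^n\le e^{2\gamma\beta_0k}=e^{Ck}$. This proves (d).
\end{IEEEproof}

When $\Delta=0$, we take $K_{ij}=1$, and (a)--(d) hold trivially.

\subsection{Proof of (\ref{key}): Final Estimate}
We may assume $\epsilon\le p$, since otherwise (\ref{key}) is trivial. Let $U$ have columns $u_{\bx_i}$, and let $D'$ be the rank of $\Pi$. Then $\|U\|_2=\sqrt M$, and so
\begin{align*}
\|U\|_q\le D'^{\,1/q-1/2}\sqrt M\qquad(0<q\le2).
\end{align*}
By Lemma \ref{l3} and (a),
\begin{align*}
M|\zeta|=|\Tr VU^*|&\le\Tr(UV^*VU^*)^{1/2}\\
&\le\Tr(U(K\circ G)U^*)^{1/2}.
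\end{align*}
We use two standard facts \cite{Mc}. First, $\Tr|X+Y|^{1/2}\le\Tr|X|^{1/2}+\Tr|Y|^{1/2}$. Second, $\|XY\|_q\le\|X\|_{q_1}\|Y\|_{q_2}$ for all positive indices with $1/q=1/q_1+1/q_2$. Inserting (\ref{dec}), we obtain
\begin{align*}
\tfrac13M^2|\zeta|^2\le{}&\|U(K\circ S)\|_2\|U\|_{2/3}+\|U\|_{4/3}^2\|K\circ A\|_2\\
&+\|U\|_2^2\|K\circ F\|_1 .
\end{align*}
By (b), (d) and (\ref{norms}), this implies
\begin{align}
\tfrac13M|\zeta|^2\le{}&\frac{D'}{\sqrt M}\|U(K\circ S)\|_2+\sqrt{6D'M\epsilon}\nonumber\\
&+e^{n\Delta+C}M\epsilon .\label{three}
\end{align}
In view of Lemma \ref{l3}, it remains to show that
\begin{align}
\|U(K\circ S)\|_2\le\sqrt M\,e^{-n\Delta+o(n)} .\label{last}
\end{align}
For $\Delta=0$, this follows from $\|S\|\le3/2$.

Let $\Delta>0$. Write $K\circ S=S'+S''$, where $S'$ contains the entries with $d_{ij}\le\omega_0n$, including the diagonal. By (c) and (\ref{norms}), the Hermitian matrix $S'$ has absolute row sums at most $\frac32e^{-n\Delta}$. Hence $\|US'\|_2\le\frac32\sqrt Me^{-n\Delta}$.

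To treat $S''$, note that Hoeffding's inequality gives
\begin{align*}
|\zeta|^2\le\la\psi_i|Q_{m_*}|\psi_i\ra\le e^{-2\eta^2\gamma^2n}.
\end{align*}
Thus $\epsilon\le p\le e^{-2\eta^2\gamma^2n+o(n)}$. Also $|\la\psi_x|\psi_{x'}\ra|\le1-\gamma$ for $x\ne x'$. For $d_{ij}>\omega_0n$ and large $n$, we therefore have
\begin{align*}
|S_{ij}|\le|G_{ij}|+2\sqrt\epsilon\le e^{-\gamma\omega_0n}+2\sqrt\epsilon\le e^{-n\theta}.
\end{align*}
By (b), the same bound holds for the entries of $S''$. By (\ref{fam}), each column of $S''$ has absolute sum at most $1/2$. Since the words are distinct, Lemma \ref{l4} applies to each column and gives $\|US''\|_2\le\sqrt{2M}\,\xi_n^{-1}e^{-n\theta'}$. As $\Delta\le\theta'$, we obtain (\ref{last}). Together with (\ref{three}), this proves (\ref{key}) and completes the proof of Theorem \ref{t2}.

\section{Proof of Tightness for Two States}
We prove the last assertion of Theorem \ref{t3}. The uniform distribution gives
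\begin{align*}
\nu(s)-sR_\infty\ge-s\log\frac{1+c^{1+1/s}}{1+c},
\end{align*}
and the right-hand side tends to (\ref{end}) as $s\to\infty$. It is therefore enough to show that $E(R|2)\le\omega\log\frac1c$ whenever $R>R_\infty$ and $\omega>\omega_1\defeq c/(1+c)$.

Suppose that this fails. By Lemma \ref{l1}, for all sufficiently large $n$ there is an $(M,\epsilon)$-family with $M\ge e^{nR-o(n)}$ and $\epsilon=c^{\omega n}/3$. If $d_{ij}\le\omega n$, then $g\defeq|G_{ij}|=c^{d_{ij}}\ge3\epsilon$. Hence
\begin{align*}
|F_{ij}|\le\frac g3,\qquad|A_{ij}|\le\epsilon+\frac{|A_{ij}|^2}{4\epsilon}\le\frac g3+\frac{|A_{ij}|^2}{4\epsilon}.
\end{align*}
By (\ref{dec}), $g/3\le|S_{ij}|+|A_{ij}|^2/(4\epsilon)$. Summing and using (\ref{norms}), we get
\begin{align}
\sum_{i,j:\,d_{ij}\le\omega n}c^{d_{ij}}\le9M .\label{close}
\end{align}

We bound this sum from below by Elias's argument for the minimum distance (see Part II of \cite{SGB}). Choose $f_0>f_1>0$ with $f_0^2+f_1^2=1$ and $2f_0f_1=c$, and put $f(\bm z)=\prod_lf_{z_l}$. Then
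\begin{align*}
c^{d_{ij}}=\sum_{\bm y\in\{0,1\}^n}f(\bx_i\oplus\bm y)f(\bx_j\oplus\bm y).
\end{align*}
Let $m=\lfloor nf_1/(f_0+f_1)\rfloor$, and let $N_{\bm y}$ be the number of words of the family at distance $m$ from $\bm y$. If $N_{\bm y}>0$, let $t_l$ be the fraction of these words that differ from $\bm y$ in position $l$, so that $\sum_lt_l=m$. The average distance over their $N_{\bm y}^2$ ordered pairs is
\begin{align*}
\sum_l2t_l(1-t_l)\le2m\Bigl(1-\frac mn\Bigr)\le\omega_1n .
\end{align*}
So at least $(1-\omega_1/\omega)N_{\bm y}^2$ of these pairs are within distance $\omega n$. Since $\sum_{\bm y}N_{\bm y}=M\binom nm$, the Schwarz inequality shows that the left-hand side of (\ref{close}) is at least
\begin{align*}
&\Bigl(1-\frac{\omega_1}\omega\Bigr)\frac{M^2}{2^n}\biggl(\binom nmf_0^{n-m}f_1^m\biggr)^2\\
&\quad=\frac{M^2}{2^n}(f_0+f_1)^{2n}e^{-o(n)}=M^2e^{-nR_\infty-o(n)} .
\end{align*}
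This contradicts (\ref{close}), because $R>R_\infty$. Theorem \ref{t3} is proved.

\section{Concluding remark}
Both converses rest on the decomposition (\ref{dec}). A list of any size can account only for a part of the Gram matrix with bounded absolute row sums, and two candidates already suffice for such a part. The remainder must be paid for in error probability, through its Hilbert--Schmidt norm or its trace norm. The filter of Lemma \ref{l5} shows that, for linearly independent states, this cost is the full random coding error just below the critical rate.

We have not tried to optimize $\delta$, and the value given by the proof is small. We have not determined $E(R|2)$ between $R_\infty$ and $R_*$; the larger of $\Er(R)$ and the bound (\ref{direct}) is a natural candidate. The proof of Theorem \ref{t2} uses linear independence through $\gamma>0$, and it leaves open the cases of linearly dependent states and of noncommuting mixed states.

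\end{document}
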